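# Normal forms and Morse theory for the singular critical points of the KKT-approach to bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing the lower level of a bilevel program by its Fritz John conditions gives a program with complementarity constraints. Bouza Allende and Still proved that generically each critical point of this program is nondegenerate or lies over a nondegenerate critical point of an ordinary nonlinear program. Points of the second kind can be stably degenerate. We determine their structure for any numbers $n$ and $m$ of upper and lower level variables. They form isolated simple polytopes, near which the program has an explicit topological normal form. For an open and dense set of data, a compact lower level set passing such a polytope changes, up to homotopy, by the cone over an explicit simplicial complex. The classical rule that at most one cell is attached holds throughout this class if and only if $n=1$ or $m\le2$. In suitable dimensions every finite complex occurs stably. The local description carries over to the bilevel program itself, without convexity, if the lower level feasible sets are locally bounded and the point gives the unique lower level solution. We also show that the smoothing method approaches these polytopes at a linear rate in the smoothing parameter.

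**Keywords** Bilevel problems · FJ-condition · Complementarity constraints · Genericity · Normal form · Morse theory

**Mathematics Subject Classification** 90C30 · 90C31 · 90C33 · 58E05

## 1 Introduction

We study bilevel problems in the variable $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, $n,m\ge1$:

$$P_{BL}:\quad \min f(z)\quad\text{s.t.}\quad z\in\mathcal M_{BL}=\{z\mid g_j(z)\ge0,\ j\in J,\ \ y\text{ is a global minimizer of }Q(x)\},$$

$$Q(x):\quad \min_y\phi(x,y)\quad\text{s.t.}\quad y\in Y(x)=\{y\mid v_i(x,y)\ge0,\ i\in I\}.$$

Here $I=\{1,\dots,l\}$ and $J=\{1,\dots,q\}$. The functions $f,g_j$ are of class $C^2$, and $\phi,v_i$ are of class $C^3$. Put

$$I^0=I\cup\{0\},\qquad a_0=-\nabla_y\phi,\qquad a_i=\nabla_yv_i\ \ (i\in I),\qquad \Psi(z,\lambda)=\sum_{i\in I^0}\lambda_ia_i(z).$$

In its Fritz John (FJ) form, the KKT-approach replaces $P_{BL}$ by the mathematical program with complementarity constraints (MPCC)

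$$P_{\rm FJBL}:\quad\min f(z)\quad\text{s.t.}\quad(z,\lambda)\in\mathcal M,$$

where $\mathcal M$ is defined by

$$\Psi(z,\lambda)=0,\quad \sum_{i\in I^0}\lambda_i=1,\quad\lambda\ge0,\quad v(z)\ge0,\quad g(z)\ge0,\quad\lambda_iv_i(z)=0\ \ (i\in I).\tag{1.1}$$

The projection $\mathcal Z$ of $\mathcal M$ to the $z$-space contains $\mathcal M_{BL}$. The two sets are equal if, for instance, every $Q(x)$ is convex and has a Slater point. We also need the standard program

$$P_0:\quad\min f(z)\quad\text{s.t.}\quad v(z)\ge0,\quad g(z)\ge0 .$$

The main theorem of Bouza Allende and Still [3, Theorem 3.2] is a dichotomy, valid for almost all affine perturbations of the data. Let $\alpha$ be the multiplier of the equation $\Psi=0$ at a critical point of $P_{\rm FJBL}$. If $\alpha\ne0$ (case BL-1), the point is nondegenerate. If $\alpha=0$ (case BL-2), it lies over a nondegenerate critical point of $P_0$, and the second order condition holds for a vertex choice of $\lambda$. BL-2 points can be degenerate and non-isolated for an open set of data, and the theorem does not describe the program near them.

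The critical point theory for MPCC of Jongen, Rückmann and Shikhman [11] does not fill this gap, since its cell attachment theorem requires nondegeneracy. The generic structure of $P_{BL}$ has been analyzed for $n=1$ in [12, 13], and for an unconstrained scalar lower level in [5]. The difficulties in higher dimensions are discussed in [6], and the recent paper [9] treats lower level regularity for almost every $x$. Dempe and Dutta [4] showed that nonunique multipliers can produce false local minimizers. Lämmel and Shikhman [14, 15] found that in sparse optimization several cells, all of one dimension, can be attached at a single point. We know of no normal form or cell attachment theorem for the degenerate BL-2 points.

Our aim is to complete the dichotomy of [3] to a classification. We prove the following.

1. The dichotomy, together with MPCC-LICQ on all of $\mathcal M$, holds on an *open* and dense set of data (Theorem 3.1).
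2. Under the hypotheses of [3, Theorem 3.2], the critical points of type BL-2 form isolated simple polytopes. Around each whole polytope, $P_{\rm FJBL}$ has an explicit normal form (Theorem 3.2).
3. On the open dense set, and for compact lower level sets, the change of homotopy type at each critical value is given by explicit simplicial complexes (Theorem 3.3).
4. All the normal forms occur stably, and so does every finite complex in suitable dimensions. The rule "at most one cell" is valid exactly when $n=1$ or $m\le2$ (Theorem 3.4).

Section 2 collects definitions and tools, and Sect. 3 proves these four theorems. Section 4 transfers the results to $P_{BL}$: locally under boundedness and uniqueness assumptions on the lower level, and globally when $\mathcal M_{BL}=\mathcal Z$. Section 5 treats the smoothing method at BL-2 points.

## 2 Preliminaries

For $w=(z,\lambda)\in\mathcal M$ we write

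$$A=\{i\in I\mid v_i(z)=0\},\quad A^0=A\cup\{0\},\quad B=\{j\in J\mid g_j(z)=0\},\quad S=\operatorname{supp}\lambda\subset A^0 .$$

The *active functions* at $w$ are the components of $\Psi$, the function $\sum\lambda_i-1$, and $v_i$ $(i\in A)$, $g_j$ $(j\in B)$, $\lambda_i$ $(i\notin S)$. MPCC-LICQ means that their gradients are linearly independent. We call $w$ *critical* if

$$\nabla f=D_z\Psi^T\alpha+\sum_{i\in I}\beta_i\nabla v_i+\sum_{j\in J}\mu_j\nabla g_j,\qquad a_i^T\alpha+\rho+\gamma_i=0\quad(i\in I^0)\tag{2.1}$$

holds with $\beta_i=0$ off $A$, $\mu_j=0$ off $B$, and $\gamma_i=0$ on $S$. No signs are prescribed. We identify $\beta,\mu$ with their subvectors $\beta_A,\mu_B$.

MPCC-SC requires $\mu_j\ne0$ on $B$, $\beta_i\gamma_i\ne0$ on $A\setminus S$, and $\gamma_0\ne0$ if $0\notin S$. The *reduced Hessian* is the Hessian of the Lagrangian restricted to the common kernel of the active gradients. MPCC-SOC requires it to be nonsingular. A critical point is *nondegenerate* if MPCC-LICQ, MPCC-SC and MPCC-SOC hold. For $P_0$, nondegeneracy likewise means LICQ, nonzero multipliers of all active constraints, and a nonsingular reduced Hessian. In both settings, LICQ and SOC together are equivalent to nonsingularity of the bordered Hessian.

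The space of data carries the strong $C^2$-topology in $(f,g)$ and the strong $C^3$-topology in $(\phi,v)$; see [10].

**Lemma 2.1** (Parameterized Sard lemma, cf. [10]) *Let $G(w,\omega)\in\mathbb R^{k'}$, with $w\in\mathbb R^k$, be of class $C^\kappa$ on an open set, where $\kappa>\max\{0,k-k'\}$. If $0$ is a regular value of $G$, then it is a regular value of $G(\cdot,\omega)$ for almost all $\omega$. For $k'>k$ this means that $G(\cdot,\omega)$ has no zeros.*

The next lemma is the usual Morse lemma with corners, cf. [10].

**Lemma 2.2** *Let $F(t,u)$ be $C^2$ near $0\in\mathbb R^E\times\mathbb R^r$, with $\varepsilon_e=\operatorname{sign}\partial_{t_e}F(0)\ne0$ for all $e\in E$. Suppose $F(0,\cdot)$ has a nondegenerate critical point of index $p$ at $0$. Then a local homeomorphism which fixes $0$ and preserves the sign of every $t_e$ transforms $F-F(0)$ into*

$$\sum_{e\in E}\varepsilon_et_e-\sum_{k\le p}u_k^2+\sum_{k>p}u_k^2 .\tag{2.2}$$

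*Proof* Write $F(t,u)=F(0,u)+\sum_et_eb_e(t,u)$ with the $C^1$ functions $b_e=\int_0^1\partial_{t_e}F(st,u)\,ds$. Replace $t_e$ by $t_e|b_e|$, which is a local $C^1$ change of coordinates. Then apply the Morse lemma for $C^2$ functions [16, Chap. 8] to $F(0,\cdot)$. □

A finite family $a=(a_i)_{i\in G}$ in $\mathbb R^m$ is *admissible* if $0$ lies in its convex hull, but not in the convex hull of $m$ or fewer members. This condition and its relation to simple polytopes are known from the topology of intersections of quadrics [1]. Put $\tilde a_i=(a_i,1)$ and

$$P(a)=\Big\{\lambda\in\mathbb R^G_+\ \Big|\ \sum\lambda_i\tilde a_i=(0,1)\Big\}.$$

**Lemma 2.3** *Let $a$ be admissible.*

(a) *For every $\lambda\in P(a)$, the vectors $\tilde a_i$, $i\in\operatorname{supp}\lambda$, span $\mathbb R^{m+1}$. The polytope $P(a)$ is simple of dimension $|G|-m-1$, and its relative interior is given by $\lambda>0$.*

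(b) *All families $a'$ near $a$ are admissible. There are support-preserving homeomorphisms $\chi_{a'}:P(a)\to P(a')$, jointly continuous in $(a',\lambda)$, with $\chi_a=\mathrm{id}$.*

*Proof* (a) The support of $\lambda$ contains the support of a vertex. The $\tilde a_i$ in a vertex support are linearly independent, and by admissibility there are at least $m+1$ of them. So they form a basis. It follows that the vanishing coordinates of $\lambda$ can be given arbitrary small positive values within $P(a)$. This gives the dimension and the relative interior. At each vertex exactly $|G|-m-1$ coordinates vanish, so $P(a)$ is simple.

(b) A basis with a positive solution keeps this property for $a'$ near $a$. Conversely, suppose a set of at most $m+1$ indices supports points of $P(a')$ along a sequence $a'\to a$. It then contains the support of a point of $P(a)$, so it is a vertex support of $P(a)$. Thus $a'$ is admissible, and the vertices of $P(a')$ have constant supports and move continuously.

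The faces correspond to the unions of vertex supports, so the face lattice is constant too. Map the vertex average of each face of $P(a)$ to that of the corresponding face of $P(a')$, and extend linearly over the barycentric subdivision. This defines $\chi_{a'}$. □

We use three facts from topology [8, Theorem A.7 and Sect. 4.G].

- **(T1)** A compact, locally contractible subset of a Euclidean space is a retract of a neighborhood.
- **(T2)** A metric space with an open cover $\{X_1,X_2\}$ is homotopy equivalent to the double mapping cylinder of $X_1\leftarrow X_1\cap X_2\to X_2$. The three spaces may be replaced by homotopy equivalent ones, with the induced maps.
- **(T3)** If all nonempty intersections in a finite open cover of a metric space are contractible, the space is homotopy equivalent to the nerve of the cover.

The join is denoted by $*$ and the $k$-sphere by $\mathbb S^k$. By convention $\mathbb S^{-1}=\emptyset$, the cone over $\emptyset$ is a point, and $\tilde H_{-1}(\emptyset)=\mathbb Z$.

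## 3 Generic structure of the FJ relaxation

**Definition 3.1** A *BL-1 point* is a nondegenerate critical point of $P_{\rm FJBL}$ with $\alpha\ne0$. A *BL-2 point* is a nondegenerate critical point $\bar z$ of $P_0$ for which $(a_i(\bar z))_{i\in A^0}$ is admissible. The problem is *regular* if MPCC-LICQ holds on $\mathcal M$ and every critical point either is a BL-1 point or lies over a BL-2 point.

This is in substance the KKT-regularity of [3]. The following observation will be used several times.

**Lemma 3.1** *Let $(z,\lambda)\in\mathcal M$, and suppose that the $\tilde a_i(z)$, $i\in S$, span $\mathbb R^{m+1}$.*

(a) *LICQ for $P_0$ at $z$ implies MPCC-LICQ at $(z,\lambda)$.*

(b) *Every solution of (2.1) has $(\alpha,\rho,\gamma)=0$.*

(c) *If $a_i(z)^T\zeta\ge0$ for all $i\in S$, then $\zeta=0$.*

*Proof* Both (2.1) and a linear relation between the active gradients give $a_i^T\alpha+\rho=0$ on $S$. Hence $(\alpha,\rho)=0$ and then $\gamma=0$, which proves (a) and (b). In (c), the identity $\sum\lambda_ia_i^T\zeta=0$ forces $a_i^T\zeta=0$ on $S$. □

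For fixed data $(\hat f,\hat\phi,\hat v,\hat g)$ we use the perturbations of [3, Theorem 3.2]:

$$f=\hat f+b^Tz,\qquad\phi=\hat\phi-c_0^Ty,\qquad v_i=\hat v_i+c_i^Ty+d_i,\qquad g_j=\hat g_j+d_j'.\tag{3.1}$$

They shift $a_i$ by $c_i$ for each $i\in I^0$. Part (a) below is the dichotomy of [3], for which we include a short proof in the form we need. The new assertion is the openness in (b).

**Theorem 3.1** (a) *For almost all parameters in (3.1), every critical point of $P_{\rm FJBL}$ is a BL-1 point or lies over a BL-2 point.*

(b) *The regular problems form an open and dense set.*

*Proof* (a) Fix one of the finitely many triples $(A,B,S)$, and set $\lambda_i=0$ off $S$.

*Case $\alpha\ne0$.* The unknowns $(z,\lambda_S,\alpha,\rho,\beta,\mu)$ solve the square $C^1$ system

$$\begin{aligned}&\text{(i)}\ \ \textstyle\sum\lambda_i=1,&&\text{(ii)}\ \ \Psi=0,\quad a_i^T\alpha+\rho=0\ \ (i\in S),\\&\text{(iii)}\ \ v_A=0,\quad g_B=0,\qquad&&\text{(iv)}\ \ \text{the first equation of (2.1)}.\end{aligned}$$

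We claim that its derivative with respect to unknowns and parameters is onto. Adjust (i) by $\lambda$, then (ii) by $(c_S,\rho)$, then (iii) by $(d,d')$, and finally (iv) by $b$. No step disturbs an earlier block, so only (ii) needs checking. Prescribed variations $\eta\in\mathbb R^m$ of $\Psi$ and $r_i$ of the other equations in (ii) are produced by

$$\delta\rho=\sum_{i\in S}\lambda_ir_i-\eta^T\alpha,\qquad\delta c_i=\eta+(r_i-\delta\rho-\eta^T\alpha)\frac{\alpha}{\|\alpha\|^2}.$$

By Lemma 2.1, the Jacobian in the unknowns is nonsingular for almost all parameters. This gives MPCC-LICQ and MPCC-SOC.

If MPCC-SC fails, one more equation holds: $\beta_i=0$, or $\mu_j=0$, or $a_i^T\alpha+\rho=0$ for some $i\in A^0\setminus S$. It can be adjusted between steps (ii) and (iii) by $\beta_i$, $\mu_j$ or $c_i$, respectively. The enlarged system is overdetermined, so it has no solution for almost all parameters.

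*Case $\alpha=0$.* Now (iii) and (iv) form the square critical point system of $P_0$. The same argument, using $b,d,d'$, shows that $z$ is nondegenerate for almost all parameters. If the family $(a_i)_{i\in A^0}$ is not admissible, then $\sum_{i\in T}\lambda_i'\tilde a_i=(0,1)$ is solvable for some $T\subset A^0$ with $|T|\le m$. This adds $m+1$ equations and at most $m$ unknowns. The new equations can be adjusted first, by $\lambda'$ and $c_T$. Lemma 2.1 excludes this situation for almost all parameters.

(b) Let $D\subset\mathbb R^{n+m}$ be compact. We show that regularity at the points over $D$ survives perturbations that are small on $D$.

Otherwise there are convergent data and violating points $w^k\to w=(z,\lambda)\in\mathcal M$ over $D$. For large $k$, every function active at $w^k$ is active at $w$, so MPCC-LICQ holds at $w^k$. The $w^k$ must therefore be critical. By MPCC-LICQ at $w$, their multipliers converge to multipliers for $w$.

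If $w$ is a BL-1 point, each inequality active at $w$ is active at $w^k$, either by complementarity or because its multiplier is nonzero. By continuity, $w^k$ is a BL-1 point.

If $z$ is a BL-2 point, Lemmas 2.3 and 3.1(b) give $\alpha^k=0$. Since $\beta$ and $\mu$ have no zero entries, $z^k$ has the same sets $A,B$ as $z$. Nondegeneracy and admissibility persist, so $z^k$ is a BL-2 point. Both cases contradict the choice of $w^k$. Openness now follows by using a locally finite cover of $\mathbb R^{n+m}$ by compact balls $D_1,D_2,\dots$

For density we may start from $C^\infty$ data. The feasibility system consisting of (i), $\Psi=0$ and (iii) has a surjective derivative in $(\lambda,c,d,d')$. By Lemma 2.1 and (a), almost every perturbation (3.1) of smooth data is therefore regular.

Choose smooth cutoff functions equal to $1$ near $D_\nu$, with locally finite compact supports. In step $\nu$, add such a perturbation multiplied by the $\nu$th cutoff function. Take it so small that regularity over $D_1,\dots,D_{\nu-1}$ is kept and at most the fraction $2^{-\nu}$ of the prescribed tolerance is used. Each compact set is affected by only finitely many steps, so the resulting data are regular. □

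The degeneracy that remains is visible in a small example.

**Example 3.1** ([3, Example 3.1]) Let $f=-x-y$, $\phi=y$, $v_1=y-x$ and $v_2=-y$. The origin is a BL-2 point with $\beta=(1,2)$. All points over it, $\lambda=(s,\frac12,\frac12-s)$ with $0\le s\le\frac12$, are critical and degenerate.

We now describe the general BL-2 point. By Theorem 3.1(a), the result applies under exactly the hypotheses of [3, Theorem 3.2].

**Theorem 3.2** *Let $\bar z$ be a BL-2 point. Let $\beta,\mu$ be its multipliers in $P_0$ and $p$ the index of its reduced Hessian. Put $\Lambda=\{\lambda\mid(\bar z,\lambda)\in\mathcal M\}$ and $C=\{\bar z\}\times\Lambda$.*

(a) *$\Lambda$ is a simple polytope of dimension $|A|-m\le n-|B|$. All points of $C$ are critical and satisfy MPCC-LICQ. Some neighborhood of $C$ contains no other critical point.*

(b) *MPCC-SC holds at $(\bar z,\lambda)$ if and only if $\lambda$ is in the relative interior of $\Lambda$. The kernel of the reduced Hessian is the tangent space of the smallest face of $C$ containing $(\bar z,\lambda)$. Hence MPCC-SOC holds exactly at the vertices, and $C$ contains a nondegenerate point if and only if $|A|=m$.*

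(c) *Let $E=A\sqcup B$ and $r=n+m-|E|$. A neighborhood of $C$ in $\mathcal M$ is homeomorphic to a neighborhood of $\{(0,0)\}\times\Lambda$ in*

$$\{(t,u,\lambda)\in\mathbb R^E_+\times\mathbb R^r\times\Lambda\mid t_i\lambda_i=0,\ i\in A\}.\tag{3.2}$$

*The homeomorphism sends $(\bar z,\lambda)$ to $(0,0,\lambda)$ and covers a local homeomorphism $z\mapsto(t,u)$. It transforms $f-f(\bar z)$ into (2.2), where $\varepsilon=\operatorname{sign}(\beta,\mu)$.*

*Proof* (a) Put $a(z)=(a_i(z))_{i\in A^0}$, with $A$ fixed as the active set at $\bar z$. Then $\Lambda=P(a(\bar z))$, and Lemma 2.3 applies. LICQ gives $|A|+|B|\le n+m$. Every point of $C$ solves (2.1) with $\beta,\mu$ and $(\alpha,\rho,\gamma)=0$, and satisfies MPCC-LICQ by Lemma 3.1(a).

Let critical points $(z^k,\lambda^k)$ converge to a point of $C$. As in the proof of Theorem 3.1(b), the $z^k$ are eventually critical for $P_0$, with the same active sets and convergent multipliers. The inverse function theorem gives $z^k=\bar z$.

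(b) Since $\gamma=0$, MPCC-SC holds if and only if $S=A^0$. The tangent space consists of the pairs $(\delta z,\delta\lambda_S)$ with

$$Dv_A\,\delta z=0,\qquad Dg_B\,\delta z=0,\qquad\sum_{i\in S}\delta\lambda_i\,\tilde a_i=-(D_z\Psi\,\delta z,\,0).$$

By Lemma 2.3(a) it projects onto the tangent space of $P_0$. The kernel of this projection is the tangent space of the face. Since $\alpha=0$, the reduced Hessian is the pullback of the nonsingular reduced Hessian of $P_0$, so it has the same kernel.

(c) Complete $t=(v_A,g_B)$ to $C^2$ coordinates $(t,u)$ centered at $\bar z$. Then $\partial_tf(0)=(\beta,\mu)$, and $f(0,\cdot)$ has a nondegenerate critical point of index $p$. Lemma 2.2 brings $f$ into the form (2.2) without changing the signs of the $t_e$.

For $z$ near $\bar z$, the inactive constraints stay inactive. Hence $(z,\lambda')\in\mathcal M$ if and only if

$$t\ge0,\qquad\lambda'\in P(a(z)),\qquad t_i\lambda'_i=0\quad(i\in A).$$

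Substitute $\lambda'=\chi_{a(z)}(\lambda)$ with $\lambda\in\Lambda$. Supports are preserved, so these conditions become (3.2). Over a small compact neighborhood of $\bar z$, the substitution is a continuous bijection of compact sets, hence a homeomorphism. □

**Remark 3.1** The discussion after [3, Theorem 3.2] lists the subcase $\lambda_0=0$, $|A|=m+1$ as nondegenerate. By Theorem 3.2, $\Lambda$ is then a segment of degenerate points, as in Example 3.1.

For a regular problem, the critical set is closed and the BL-1 points are isolated in it. It is thus a locally finite disjoint union of BL-1 points and polytopes $C$. We call these the *critical components*. Both kinds have a local model of the form

$$\{(t,u,\lambda)\mid t\in\mathbb R^E_+,\ u\in\mathbb R^r,\ \lambda\in F_{\operatorname{supp}t}\}\quad\text{with objective (2.2)},\tag{3.3}$$

where the sets $F_\sigma$, $\sigma\subset E$, are compact and convex and decrease as $\sigma$ grows. Over a BL-2 point they are the faces

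$$F_\sigma=\{\lambda\in\Lambda\mid\lambda_i=0,\ i\in\sigma\cap A\}.$$

At a BL-1 point $(\bar z,\bar\lambda)$, let $t$ consist of the pairs $v_i,\lambda_i$ $(i\in A\setminus S)$, the $g_j$ $(j\in B)$, and $\lambda_0$ if $0\notin S$. The other active functions vanish on $\mathcal M$ near the point and define a $C^2$ manifold. Lemma 2.2, applied on this manifold, gives (3.3). Here $F_\sigma=\emptyset$ if $\sigma$ contains a pair $v_i,\lambda_i$, and $F_\sigma=\{\bar\lambda\}$ otherwise. This is the normal form of [11].

**Definition 3.2** For a critical component $C$ put $E_-=\{e\in E\mid\varepsilon_e<0\}$ and

$$K_C=\{\sigma\subset E_-\mid F_\sigma\ne\emptyset\},\qquad L_C=K_C*\mathbb S^{p-1}.$$

We call $L_C$ the *descending complex* of $C$. We identify complexes with their geometric realizations, so the complex $\{\emptyset\}$ is the empty space.

The join reflects the splitting of Morse data into a normal and a tangential part, as in stratified Morse theory [7]. Our critical points are not isolated and our data have finite smoothness, so we argue directly. Write $\mathcal M^\theta=\{w\in\mathcal M\mid f\le\theta\}$.

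**Theorem 3.3** *Let the problem be regular, let $\theta_1<\theta_2$, and let $\mathcal M^{\theta_2}$ be compact.*

(a) *If $[\theta_1,\theta_2]$ contains no critical value, then $\mathcal M^{\theta_1}$ is a strong deformation retract of $\mathcal M^{\theta_2}$.*

(b) *Suppose $\theta\in(\theta_1,\theta_2)$ is the only critical value in $[\theta_1,\theta_2]$. Then $\mathcal M^{\theta_2}$ is homotopy equivalent to $\mathcal M^{\theta_1}$ with the cone over $L_C$ attached along a map $L_C\to\mathcal M^{\theta_1}$, for each critical component $C$ at level $\theta$. Moreover,*

$$H_k(\mathcal M^{\theta_2},\mathcal M^{\theta_1})\cong\bigoplus_C\tilde H_{k-1}(L_C).\tag{3.4}$$

*Proof* *Step 1: a flow.* Let $w\in\mathcal M$ be noncritical. Then $f$ and the active functions are part of a $C^2$ coordinate system near $w$. So there is a $C^1$ vector field near $w$ which annihilates these active functions and along which $f$ has derivative $-1$. Shrink its domain so that the inactive inequalities are strict there, and glue these fields by a locally finite partition of unity.

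Near any noncritical $w'\in\mathcal M$, the glued field annihilates all functions active at $w'$. Its flow therefore preserves $\mathcal M$ and lowers $f$ at unit speed. Stopping the flow at level $\theta_1$ proves (a).

In case (b), let $\Gamma$ be the critical set at level $\theta$. The flow gives strong deformation retractions of $\mathcal M^{\theta}\setminus\Gamma$ onto $\mathcal M^{\theta_1}$, and of $\mathcal M^{\theta_2}$ onto $\mathcal M^{\theta+\epsilon}$ for each small $\epsilon>0$.

*Step 2: $\mathcal M^\theta$ is a strong deformation retract of $\mathcal M^{\theta_2}$.* Both sets are locally contractible. Indeed, at a point below the top level they are locally cones in coordinates containing the active functions. At a noncritical point of the top level the same holds with $f$ as a further coordinate. Near a point of $\Gamma$ in $\mathcal M^\theta$, use the scaling

$$(t,u,\lambda)\mapsto(s^2t,su,\lambda),\qquad0\le s\le1,\tag{3.5}$$

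in (3.3), followed by a linear contraction in $\lambda$.

By (T1) there are retractions $R$ and $R_2$ of Euclidean neighborhoods onto $\mathcal M^\theta$ and $\mathcal M^{\theta_2}$. By compactness, for small $\epsilon$ the homotopy $R_2((1-s)w+sR(w))$ is defined for all $w\in\mathcal M^{\theta+\epsilon}$. It moves this set into $\mathcal M^\theta$ within $\mathcal M^{\theta_2}$, and it fixes $\mathcal M^\theta$. Together with Step 1, this proves the claim.

*Step 3: the local computation.* For a component $C\subset\Gamma$, let $V_C$ be the part of $\mathcal M^\theta$ given in (3.3) by $\|(t,u)\|_\infty<\delta$. For small $\delta$ these sets are disjoint and open in $\mathcal M^\theta$. They are contractible by (3.5).

The set $V_C\setminus C$ is covered by its open subsets

$$\{t_e>0\}\ \ (e\in E_-),\qquad\{u_k>0\},\ \{u_k<0\}\ \ (k\le p).$$

To see this, note that if all these coordinates vanish, then $f\le\theta$ forces $(t,u)=0$.

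Consider an intersection of these sets, specified by $\sigma\subset E_-$ and by consistent signs for some of the $u_k$. First shrink the $t_e$ with $e\notin E_-$ and the $u_k$ with $k>p$ linearly to zero. This does not increase $f$, and afterwards $f\le\theta$ holds automatically. Then shrink the $t_e$ with $e\in E_-\setminus\sigma$ to zero. The support of $t$ never grows, so both deformations stay in the intersection. What remains is the product of a nonempty convex box with $F_\sigma$.

The intersection is therefore empty if $F_\sigma=\emptyset$ and contractible otherwise. The nerve of the cover is the join of $K_C$ with the boundary of the $p$-dimensional cross-polytope. By (T3), $V_C\setminus C\simeq L_C$.

*Step 4: gluing.* Apply (T2) to the cover of $\mathcal M^\theta$ by $\mathcal M^\theta\setminus\Gamma$ and $\bigcup_CV_C$. With Steps 1–3 this gives the homotopy statement. Excision gives

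$$H_k(\mathcal M^{\theta_2},\mathcal M^{\theta_1})\cong H_k(\mathcal M^\theta,\mathcal M^\theta\setminus\Gamma)\cong\bigoplus_CH_k(V_C,V_C\setminus C),$$

and (3.4) follows. □

Applying (3.4) and the exact homology sequence at the successive critical values, we obtain Morse relations. Coefficients are taken in any field.

**Corollary 3.1** *If the problem is regular and $\mathcal M$ is compact, there is a polynomial $R$ with nonnegative integer coefficients such that*

$$\sum_C\sum_{k\ge0}\dim\tilde H_{k-1}(L_C)\,X^k=\sum_{k\ge0}\dim H_k(\mathcal M)\,X^k+(1+X)R(X).\tag{3.6}$$

If $L_C$ is contractible, passing $C$ does not change the homotopy type. If $L_C\simeq\mathbb S^{k-1}$, one $k$-cell is attached. In these two cases we say that $C$ obeys the *one-cell rule*. At a BL-1 point, $K_C$ is a join of points and copies of $\mathbb S^0$, so the rule holds, in agreement with [11]. The next theorem shows what can happen over a BL-2 point.

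**Theorem 3.4** (a) *Let an admissible family $a_0,\dots,a_l\in\mathbb R^m$ be given, together with integers $q\ge0$ and $r\ge p\ge0$ with $l+q+r=n+m$, and $l+q$ arbitrary signs. The corresponding normal form (3.2), (2.2) occurs in a regular problem with linear lower level and $\mathcal M_{BL}=\mathcal Z$. It persists under all sufficiently small perturbations of the data.*

(b) *Every finite simplicial complex occurs in this way as $L_C$, in suitable dimensions.*

(c) *Fix $n$ and $m$. All critical components of all regular problems, with any number of constraints, obey the one-cell rule if and only if $n=1$ or $m\le2$.*

*Proof* (a) A vertex support carries a positive linear dependence and spans $\mathbb R^m$, so it still spans after one member is removed. Hence $a_1,\dots,a_l$ span $\mathbb R^m$. The $(n+m)\times m$ matrix with rows $a_1^T,\dots,a_l^T,0,\dots,0$ can thus be completed by $n$ columns to an invertible matrix. This gives linear coordinates $(v,g,u)$ on $\mathbb R^{n+m}$ with $\nabla_yv_i=a_i$. Let $\phi=-a_0^Ty$, and let $f$ be (2.2) with $t=(v,g)$.

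Lemma 3.1 applies at every point of $\mathcal M$. So MPCC-LICQ holds everywhere, and all critical points lie over critical points of $P_0$. The only such point is the origin, which is a BL-2 point with the prescribed data.

Let $(x,y,\lambda)\in\mathcal M$, and let $y'\in Y(x)$ satisfy $\phi(x,y')\le\phi(x,y)$. Then $a_i^T(y'-y)\ge0$ on $S$, and Lemma 3.1(c) gives $y'=y$. Hence $\mathcal M_{BL}=\mathcal Z$. Persistence follows from the implicit function theorem for $P_0$ and Lemma 2.3(b).

(b) We truncate a simplex along the missing faces of the given complex $\Sigma$. This idea is used in [1] to produce torsion in intersections of quadrics.

If $\Sigma$ is a simplex or empty, it suffices to take $p=0$ and negative signs exactly on $B$. Otherwise let $\Sigma$ have the vertices $1,\dots,n$ and the minimal nonfaces $\sigma_1,\dots,\sigma_m$. Choose $0<\epsilon_j<1/(n+1)$, and write the $m$ equations

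$$\lambda_{n+j}=\sum_{i\in\sigma_j}\lambda_i-\epsilon_j(\lambda_0+\dots+\lambda_n),\qquad j=1,\dots,m,$$

as $\sum_{i=0}^{n+m}\lambda_ia_i=0$. Up to scaling, the nonzero nonnegative solutions are the points $(\lambda_0,\dots,\lambda_n)$ of the standard $n$-simplex with $\sum_{i\in\sigma_j}\lambda_i\ge\epsilon_j$ for all $j$. The barycenter is one of them.

On a $k$-dimensional face of the simplex, any $k+1$ of these sums range over a null set in $\mathbb R^{k+1}$. So for almost all $\epsilon$, at most $n$ of the $n+m+1$ coordinates vanish simultaneously. The family $(a_i)$ is then admissible.

Let $\sigma\subset\{1,\dots,n\}$. If $\sigma$ contains some $\sigma_j$, then $F_\sigma=\emptyset$. Otherwise the uniform distribution on $\{0,\dots,n\}\setminus\sigma$ yields a point of $F_\sigma$. Taking $q=r=0$ and $E_-=\{1,\dots,n\}$ in (a), we get $L_C=\Sigma$.

(c) *Case $n\ge2$, $m\ge3$.* Take a regular $(m+3)$-gon with edges numbered cyclically $0,\dots,m+2$. The distances to the edge lines have a constant sum, which we normalize to $1$. They embed the polygon in $\mathbb R_+^{m+3}$, and its linear span has dimension $3$. Write this span as $\{\lambda\mid\sum\lambda_ia_i=0\}$ with $a_i\in\mathbb R^m$. Then $P(a)$ is the polygon. At most two coordinates vanish at any of its points, so $a$ is admissible.

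Apply (a) with $q=p=0$, $r=n-2$ and $E_-=\{1,3,5\}$. These three edges are pairwise disjoint, so $L_C$ consists of three points and the rule fails.

In the remaining cases we must prove the rule over a BL-2 point. If some $\mu_j<0$, then $K_C$ is a cone and $L_C$ is contractible. So assume $E_-\subset A$. It suffices to show that $K_C$ is contractible or homotopy equivalent to a sphere.

*Case $n=1$.* Here $\Lambda$ is a point with no vanishing coordinate in $A^0$, or a segment with exactly one at each end. So $K_C$ is empty, a point, or $\mathbb S^0$.

*Case $m\le2$.* Regard the $a_i$, $i\in A^0$, as vectors in the plane. They are nonzero by admissibility. Order $E_-$ by the angle in $[0,2\pi)$ measured from $a_0$, breaking ties arbitrarily. By separation, $F_\sigma=\emptyset$ if and only if $\sigma$ contains one of the sets

$$T_\eta=\{i\in A^0\mid a_i^T\eta\le0\},\qquad\eta\in\mathbb R^2 .$$

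These sets are nonempty. If $T_\eta\subset E_-$, the corresponding half-plane misses $a_0$, so $T_\eta$ is an interval in our order. Thus all minimal nonfaces of $K_C$ are intervals.

It is known in topological combinatorics that such a complex $K$ is contractible or homotopy equivalent to a sphere. We give the short induction on the ordered ground set, the empty ground set giving $\mathbb S^{-1}$. Call the first element $1$. If it lies in no minimal nonface, $K$ is a cone. Otherwise it lies in exactly one, say $T=\{1,\dots,k\}$. If $k=1$, delete this element.

If $k\ge2$, put $T'=T\setminus\{1\}$. The faces outside the closed star of $1$ are exactly those containing $T'$. Let $K'$ be the link of $T'$, on the ground set with $T$ removed. Its nonfaces are generated by the nonempty intervals $T''\setminus T$, where $T''$ runs over the other minimal nonfaces. Collapsing the contractible star gives

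$$K\simeq(T'*K')/(\partial T'*K')\simeq\mathbb S^{k-2}*K',$$

and the induction hypothesis applies to $K'$. □

## 4 Consequences for the original problem $P_{BL}$

By Theorem 3.2(c), the set $\mathcal Z$ is described near a BL-2 point by

$$\{(t,u)\mid t\ge0,\ F_{\operatorname{supp}t}\ne\emptyset\},\quad\text{with objective (2.2)}.\tag{4.1}$$

This identifies all local minimizers over such a point, including the false ones of the kind observed in [4].

**Corollary 4.1** *Let $\bar z$ be a BL-2 point with component $C=\{\bar z\}\times\Lambda$.*

(a) *A point $(\bar z,\lambda)\in C$ is a local minimizer of $P_{\rm FJBL}$ if and only if $p=0$, $\mu>0$, and $\lambda_i>0$ whenever $\beta_i<0$.*

(b) *The point $\bar z$ is a local minimizer of $f$ on $\mathcal Z$ if and only if $L_C=\emptyset$, that is,*

$$p=0,\qquad\mu>0,\qquad\min_{\lambda\in\Lambda}\lambda_i>0\ \text{ for all }i\in A\text{ with }\beta_i<0.\tag{4.2}$$

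*In this case the minimizer is strict.*

*Proof* Near $(0,0,\lambda)$ in (3.2), the coordinate $t_i$, $i\in A$, is forced to vanish if $\lambda_i>0$, and can be increased on its own otherwise. In (4.1) the same alternative holds according as $F_{\{i\}}$ is empty or not. The coordinates $t_j\ge0$ $(j\in B)$ and $u$ are free. Both claims now follow from (2.2). □

Condition (4.2) requires at most $l$ linear programs. In comparison, [3, Corollary 4.2] is a sufficient condition stated over all vertices of $\Lambda$.

Next we show that at BL-2 points the relaxation is locally exact under mild assumptions. Neither convexity nor MFCQ is required for $Q(x)$.

**Theorem 4.1** (a) *Let $\bar z=(\bar x,\bar y)$ be a BL-2 point. Suppose that $Y(x)$ is uniformly bounded for $x$ near $\bar x$, and that $\bar y$ is the unique global minimizer of $Q(\bar x)$. Then $\mathcal M_{BL}$ and $\mathcal Z$ coincide near $\bar z$. Thus $P_{BL}$ has the normal form (4.1) there, and (4.2) characterizes local optimality of $\bar z$ for $P_{BL}$.*

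(b) *For almost all parameters in (3.1), $Q(\bar x)$ has at most one global minimizer for every BL-2 point $\bar z$.*

*Proof* (a) Otherwise there are $z^k=(x^k,y^k)\in\mathcal Z$ with $z^k\to\bar z$, and $\tilde y^k\in Y(x^k)$ with $\phi(x^k,\tilde y^k)<\phi(z^k)$. The sequence $\tilde y^k$ is bounded and its accumulation points solve $Q(\bar x)$, so $\tilde y^k\to\bar y$.

Choose $\lambda^k$ with $(z^k,\lambda^k)\in\mathcal M$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda$ and $(\tilde y^k-y^k)/\|\tilde y^k-y^k\|\to\zeta\ne0$. For $i\in\operatorname{supp}\lambda\setminus\{0\}$ we eventually have $v_i(z^k)=0\le v_i(x^k,\tilde y^k)$, which gives $a_i(\bar z)^T\zeta\ge0$. The inequality for $\phi$ gives $a_0(\bar z)^T\zeta\ge0$. This contradicts Lemma 3.1(c).

(b) Neither $P_0$ nor $Y(x)$ depends on $c_0$. Fix the other parameters. Then $P_0$ has at most countably many nondegenerate critical points $\bar z$. For each of them, every solution of $Q(\bar x)$ is a subgradient of the convex function

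$$c_0\mapsto\sup\{c_0^Ty-\hat\phi(\bar x,y)\mid y\in Y(\bar x)\}.$$

This function is differentiable at almost every point of its domain. So there is at most one solution for almost all $c_0$. The exceptional set of parameters is the projection of a Borel set, hence Lebesgue measurable, and Fubini's theorem completes the proof. □

In the situation of (a), Step 3 of the proof of Theorem 3.3 applies to (4.1) with $\lambda$ omitted. It shows that $\bar z$ has arbitrarily small punctured neighborhoods in $\{z\in\mathcal M_{BL}\mid f(z)\le f(\bar z)\}$ that are homotopy equivalent to $L_C$. The descending complex thus reflects the bilevel problem itself. For a global statement we need the relaxation to be exact everywhere.

**Corollary 4.2** *Let the problem be regular, and let $\mathcal M_{BL}=\mathcal Z$ be compact. Then (3.6) holds with the Čech Betti numbers of $\mathcal M_{BL}$ on the right. The local minimizers of $P_{BL}$ correspond bijectively to the components with $L_C=\emptyset$. If $\mathcal M_{BL}$ is connected and there are $k$ local minimizers, then*

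$$\sum_C\dim\tilde H_0(L_C)\ge k-1.\tag{4.3}$$

*Proof* The projection $\mathcal M\to\mathcal Z$ is a surjection of compact sets with convex fibers. By the Vietoris–Begle theorem [17, Sect. 6.9], such a map induces an isomorphism in Čech cohomology. By (T1), the Čech and singular cohomology of $\mathcal M$ agree.

By compactness, $z$ is a local minimizer on $\mathcal Z$ if and only if all points over it are local minimizers on $\mathcal M$, and such points are critical. Over a BL-2 point, use Corollary 4.1(b). By (3.3), a BL-1 point is a local minimizer if and only if $L_C=\emptyset$. It is then strict, so it is the only point of its convex fiber. This proves the bijection. Comparing the coefficients of $X^0$ and $X^1$ in (3.6) gives (4.3). □

For a regular MPCC with compact connected feasible set, $k$ local minimizers force at least $k-1$ distinct saddle points [11]. In a bilevel problem one point can account for the whole sum in (4.3).

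**Example 4.1** Let $k\ge2$. Use the $2k$-gon as in the proof of Theorem 3.4(c), with $n=2$, $m=2k-3$ and $l=2k-1$. Add the constraint $g=1-\sum v_i\ge0$. Let $f=\sum\beta_iv_i$ with distinct $\beta_i$, negative for odd $i$ and positive for even $i$.

In the coordinates $t=v$, the feasible set of $P_0$ is a simplex. The set $\mathcal M_{BL}$ is the union of the triangles $\operatorname{conv}\{0,e_i,e_{i+1}\}$, $1\le i<l$. This linear bilevel problem is regular, and its critical components lie over $0,e_1,\dots,e_l$. The $k$ points $e_i$ with odd $i$ are local minimizers. For even $i$ the multiplier of $g$ at $e_i$ is $-\beta_i<0$, so $L_C$ is contractible. At the origin $L_C$ consists of $k$ points, and all $k$ connected components of the lower level set merge there.

## 5 The smoothing approach in the singular case

For $\tau>0$, let $P(\tau)$ be $P_{\rm FJBL}$ with $\lambda_iv_i=0$ replaced by $\lambda_iv_i=\tau$, $i\in I$. Nondegenerate minimizers of $P_{\rm FJBL}$ are approximated by minimizers of $P(\tau)$ with error $O(\sqrt\tau)$ [2]. At singular points smoothing can fail for the KKT form, in which $\lambda_0=1$ is fixed [3, Example 5.1]. For the FJ form at a BL-2 point we have a positive result.

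We call a feasible point of $P(\tau)$ critical if $\nabla f$ and the gradients of the active constraints are linearly dependent. Every local minimizer has this property. For a BL-2 point $\bar z$ with multipliers $\bar\beta,\bar\mu$ put

$$h(\lambda)=\sum_{i\in A}\frac{\bar\beta_i}{\lambda_i}\qquad\text{on}\quad\Lambda^\circ=\{\lambda\in\Lambda\mid\lambda_A>0\}.$$

**Proposition 5.1** *Let $\bar z$ be a BL-2 point.*

(a) *Suppose critical points $(z_\tau,\lambda_\tau)$ of $P(\tau)$ converge to $(\bar z,\bar\lambda)$ along a sequence $\tau\downarrow0$. Then $\bar\lambda\in\Lambda^\circ$, the ratio $\|z_\tau-\bar z\|/\tau$ stays between two positive constants, and $f(z_\tau)=f(\bar z)+\tau h(\bar\lambda)+o(\tau)$.*

(b) *If (4.2) holds, then for all small $\tau$ the program $P(\tau)$ has a local minimizer $(z_\tau,\lambda_\tau)$ such that $\|z_\tau-\bar z\|=O(\tau)$ and all accumulation points of $\lambda_\tau$ minimize $h$ on $\Lambda^\circ$.*

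*Proof* (a) Let $\xi_i$ be the multiplier of $\lambda_iv_i=\tau$, and put $\beta_i=\xi_i\lambda_i$ and $\gamma_i=\xi_iv_i$ for all $i\in I$. Criticality then gives the equations (2.1), with a factor in front of $\nabla f$, together with

$$\beta_iv_i=\gamma_i\lambda_i\ \ (i\in I),\qquad\gamma_0\lambda_0=0,\qquad\mu_jg_j=0\ \ (j\in J).$$

Any limit of normalized multipliers involves, besides $f$, only functions active at $(\bar z,\bar\lambda)$. By MPCC-LICQ we may therefore take the factor equal to $1$, and the multipliers converge to those of $(\bar z,\bar\lambda)$.

We have $\gamma_i=\beta_i\tau/\lambda_i^2$ for $i\in I$, and $\gamma_0=0$ eventually if $\bar\lambda_0>0$. So $\gamma_i=O(\tau)$ on $\operatorname{supp}\bar\lambda$. Lemma 2.3(a) and (2.1) give $(\alpha,\rho)=O(\tau)$, and then $\gamma_i=O(\tau)$ for all $i$. For $i\in A$ this says that $\beta_i/\lambda_i^2$ is bounded. Since $\beta_i\to\bar\beta_i\ne0$, we get $\bar\lambda_i>0$.

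It follows that $v_A=O(\tau)$. Moreover $g_B=0$, because $\bar\mu$ has no zero entries, and $\beta_i=\gamma_i\lambda_i/v_i=O(\tau)$ for $i\notin A$. So $(z_\tau,\beta_A,\mu_B)$ solves the nonsingular critical point system of $P_0$ up to an error $O(\tau)$. Hence $\|z_\tau-\bar z\|=O(\tau)$. The lower bound follows from $v_i(z_\tau)\ge\tau$ and $v_i(\bar z)=0$ for $i\in A\ne\emptyset$. Finally, Taylor expansion gives

$$f(z_\tau)-f(\bar z)=\sum_{i\in A}\bar\beta_iv_i(z_\tau)+O(\tau^2)=\tau h(\bar\lambda)+o(\tau).\tag{5.1}$$

(b) Let $\lambda'\in\Lambda^\circ$. At $(\bar z,\lambda')$ exactly one factor of each product $\lambda_iv_i$ vanishes. Consider the equations of $P(\tau)$ together with $g_B=0$, and with $\lambda_0=0$ if $\lambda_0'=0$. By MPCC-LICQ their gradients are linearly independent at this point. So $P(\tau)$ has feasible points with $g_B=0$ within distance $O(\tau)$ of $(\bar z,\lambda')$. As in (5.1), their value is $f(\bar z)+\tau h(\lambda')+o(\tau)$.

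By Corollary 4.1, $\bar z$ is the unique minimizer of $f$ on $\mathcal Z\cap D$ for a small closed ball $D$ around $\bar z$. Let $(z_\tau,\lambda_\tau)$ solve $P(\tau)$ under the additional constraint $z\in D$. By compactness and the comparison points just constructed, $z_\tau\to\bar z$. These points are therefore local minimizers of $P(\tau)$ for small $\tau$.

Part (a) applies to every subsequence along which $\lambda_\tau$ converges, say to $\bar\lambda$. It gives the rate and the inequality $h(\bar\lambda)\le h(\lambda')$ for every $\lambda'\in\Lambda^\circ$. □

In Example 3.1 we have $h=2+2/\lambda_2$. The minimizer of $P(\tau)$ is $z_\tau=(-4\tau,-2\tau)$, $\lambda_\tau=(0,\frac12,\frac12)$, with value $6\tau=\tau\min h$. It has $\lambda_0=0$, so it has no counterpart in the KKT form.
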